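# The optimal exponent in Hoeffding's inequality for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's inequality yields confidence intervals (CIs) for U-statistics that require only the range of the kernel. For the sample mean, a fair coin shows that the constant 2 in its exponent cannot be raised. We ask what replaces the fair coin when the kernel has order $m\ge2$. For every order and every size of deviation, we show that the slowest exponential decay is attained by the product kernel applied to a biased coin. This identifies the asymptotically best constant, which is about $2.229$ for $m=2$ and about $2.321$ for large $m$. The main step is the sharp form of Pinsker's inequality for samples of size $m$. We also give finite-sample CIs that attain the optimal exponent.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (IID), with distribution $F$ on a Borel subset $\mathbb X$ of a Euclidean space. By a kernel of order $m$, we mean a symmetric measurable function $h:\mathbb X^m\to[0,1]$. The parameter $\theta=\theta(F)=\mathbb E_Fh(X_1,\dots,X_m)$ is estimated by the U-statistic
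$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(X_{i_1},\dots,X_{i_m}).$$
For any $\epsilon>0$, Hoeffding (1963) proved that
$$\Pr(U_n-\theta\ge\epsilon)\le\exp\left(-2\lfloor n/m\rfloor\epsilon^2\right).\tag{1}$$

See Ai et al. (2026) regarding the removal of the floor. Most other refinements of (1) bring in a variance. Arcones (1995), Maurer (2019), and Minsker (2022) use the variance of $\mathbb E_F[h\mid X_1]$, while Peel et al. (2010) and Nguyen (2019) build CIs from estimated variances.

Nguyen (2019) also studies an improved Hoeffding inequality for the mean, due to Bercu et al. (2015). Remark 5 there points out that the improvement is strict for every distribution except the fair coin. That one exception makes the constant 2 optimal when $m=1$. It is natural to ask which kernel and distribution take its place when $m\ge2$, and what exponent they give.

In this paper, we answer that question. Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(q\|p)$ for its value on two Bernoulli distributions. Define
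$$I_m(\epsilon)=\min\{\mathrm{kl}(q\|p):p,q\in[0,1],\ q^m-p^m\ge\epsilon\},\qquad C_m=\inf_{0<\epsilon<1}\frac{mI_m(\epsilon)}{\epsilon^2}.$$
We prove a finite-sample inequality which implies that, for all $m\ge2$ and $\epsilon\in(0,1)$,
$$\lim_{n\to\infty}\frac1n\log\sup_{F,h}\Pr(U_n-\theta\ge\epsilon)=-I_m(\epsilon).\tag{2}$$
The worst case is $h=x_1\cdots x_m$ with Bernoulli data. For large $n/m$, the constant 2 in (1) can be replaced by any number below $C_m$ and by no number above it. Moreover, $C_m>2$.

For fixed $F$ and $h$, the large deviation rate of $U_n$ is the value of an entropy minimization problem (Eichelsbacher and Löwe, 1995). The difficulty in (2) is to solve this nonconvex problem over all $F$ and $h$. We do so by proving the sharp inequality
$$\mathrm{KL}(Q\|P)\ge I_m\big(\mathrm{TV}(P^m,Q^m)\big),\tag{3}$$
where $P^m$ is the product measure and $\mathrm{TV}\in[0,1]$ is the total variation distance.

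For $m=1$, (3) is the bound of Vajda (1970), which was parametrized by Fedotov et al. (2003). There, data processing reduces the problem to two points. That reduction fails for $m\ge2$, since a test based on several observations need not use only one bit of each. To the best of our knowledge, (2) and (3) have not previously been obtained for general $m$. Apart from classical facts, the proof uses one outside result, a recent theorem of Lebedev (2026) on degrees in hypergraphs.

Section 2 proves (3). Section 3 derives (2) and the CIs. Section 4 compares the results with earlier work and notes their limits.

## 2 Main results

### 2.1 Technical preliminaries

Fix $m\ge2$. For a distribution $P$, write $h_P(X_1)=\mathbb E_P[h\mid X_1]$, and let $\varsigma(P)$ be the standard deviation of $h_P$ under $P$. Put
$$p_*=1-\frac1{2m},\qquad\theta_*=p_*^m\in[9/16,e^{-1/2}].$$
Let $V(t)=t\sqrt{t^{-1/m}-1}$ on $[1/2,1]$, and let $V(t)=V(1-t)$ on $[0,1/2]$. On $[1/2,1)$, the ratio $V(t)/t$ decreases and
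$$\frac{\mathrm d\log V}{\mathrm d\log t}=\frac{p_*-t^{1/m}}{1-t^{1/m}}.$$
Thus $V$ is largest at $\theta_*$, and
$$0\le\frac{\mathrm d\log V}{\mathrm d\log t}\le2m(p_*-t^{1/m})\le2\log\frac{\theta_*}t\qquad(1/2\le t\le\theta_*).\tag{4}$$

Lebedev (2026, Thm. 1.1) determined the largest sum of squared degrees of an $m$-uniform hypergraph with a given number of edges on $\nu$ vertices, for fixed $m$ and large $\nu$. The case $m=2$ is due to Ahlswede and Katona (1978). We use only the leading term, which is that of a clique or its complement. Precisely, if the edge density is $t$ and the degrees are divided by $\binom{\nu-1}{m-1}$, then their variance is at most
$$\max\{v(t),v(1-t)\}+o(1)\quad(\nu\to\infty),\qquad v(t)=t^{2-1/m}-t^2.\tag{5}$$

**Lemma 1** (Kernel form of (5)). *For every kernel and every $P$, we have $\varsigma(P)\le V(\theta(P))$.*

*Proof.* Sample $\nu$ points from $P$, and make each $m$-set an edge, independently, with probability given by $h$. The density and the normalized degree variance converge in probability to $\theta(P)$ and $\varsigma^2(P)$. Now apply (5). By concavity, $v(t)/[t(1-t)]=(t^{-1/m}-1)/(t^{-1}-1)$ increases in $t$, so the maximum in (5) is $V^2(t)$. ∎

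The next lemma is a standard sign-change argument (cf. Karlin and Studden, 1966).

**Lemma 2** (Comparison). *Let $\Phi,\Psi\in C^2[0,\infty)$, where $\Phi''>0$ and $\Psi''/\Phi''$ is positive and nondecreasing. Let $w\ge0$ be a bounded random variable with mean 1. Let $w^\circ$ equal $1/p$ with probability $p\in(0,1)$, and $0$ otherwise. If $\mathbb E\Phi(w)>\mathbb E\Phi(w^\circ)$, then $\mathbb E\Psi(w)>\mathbb E\Psi(w^\circ)$.*

*Proof.* Put $k=\int_0^{1/p}t\Psi''(t)\,\mathrm dt\big/\int_0^{1/p}t\Phi''(t)\,\mathrm dt>0$. Let $\Delta$ be $\Psi-k\Phi$ minus its tangent at $1/p$. Then $\Delta(0)=0$. For some $t_0\le1/p$, the function $\Delta$ is concave on $[0,t_0]$ and convex on $[t_0,\infty)$. Hence $\Delta\ge0$, and $\mathbb E\Delta(w)\ge0=\mathbb E\Delta(w^\circ)$ gives the result. ∎

**Lemma 3.** *For $f\ge0$, put $\Pi=f^2+4f+2$ and $c(f)=(f^2+2f+\frac23e^{-f})/\Pi$. Then, for every $z\ge0$,*
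$$c(f)\left[1+\frac{2f^2+4f+4+(z^2+2z)(2f+4)}{\Pi^2}\right]\ge\frac{z+1}{z+2}.$$

*Proof.* By continuity, we may take $f>0$ and write $z=kf$. The tangent at $\log2$ gives $e^{-f}\ge5/6-f/2$, so $c(f)\ge(9f^2+15f+5)/(9\Pi)$. Substitute this bound, subtract the right-hand side, and multiply by $9(z+2)\Pi^3$. The result is
$$\begin{aligned}&(9-21k+18k^3)f^6+(66-163k+72k^2+66k^3)f^5\\&+(160-386k+264k^2+70k^3)f^4+(92-226k+280k^2+20k^3)f^3\\&+(80k^2+68k-8)f^2+(48k+8)f+8.\end{aligned}$$
The arithmetic-geometric mean inequality gives $k^3+1/2\ge7k/6$. So the first coefficient is nonnegative, and the second is at least $33-86k+72k^2>0$. Dropping their cubic terms shows that the next two exceed 18. The polynomial is therefore at least $18f^4-8f^2+8>0$. ∎

### 2.2 The extremal Bernoulli pairs

For $\ell>0$, define
$$A=\frac{\ell}{1-e^{-\ell}},\qquad y=\frac{\log A}m,\qquad x=\ell-y,\qquad s=1-e^{-x},$$
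$$q=\frac{1-e^{-x}}{1-e^{-\ell}},\qquad p=qe^{-y}=\frac{e^x-1}{e^\ell-1},\qquad\lambda=\frac{\ell}{q^{m-1}}.\tag{6}$$
From now on, these letters denote these functions of $\ell$, and $K=\mathrm{kl}(q\|p)$. Substitution gives $(1-q)/(1-p)=e^{-x}$ and
$$\lambda q^{m-1}=\log\frac{q(1-p)}{p(1-q)},\qquad\lambda p^m=s=\frac{q-p}{1-p}.\tag{7}$$
Equations (7) say that $(p,q)$ is a stationary point of $\lambda(q^m-p^m)-m\,\mathrm{kl}(q\|p)$.

The function $\omega(\ell)=(\log A)'=1/\ell-1/(e^\ell-1)$ decreases from $1/2$ to $0$. Consequently, $y$ increases, $x/y$ increases from $2m-1$, and $p,q\to p_*$ as $\ell\to0$. Also, $q^m-p^m=q^m(1-1/A)$ takes every value in $(0,1)$.

**Lemma 4.** *The function $p$ is decreasing, $p<p_*<q$, and*
$$m(1-q)<\omega(\ell).\tag{8}$$
*Furthermore, $\lambda'>0$ and $\ell\le\lambda\le2\ell$.*

*Proof.* Since $A<e^{\ell/2}<(e^\ell-1)/\ell$, we have
$$m(1-q)=\frac{m(e^y-1)}{e^\ell-1}\le\frac{A-1}{e^\ell-1}<\omega(\ell)<\frac12.$$
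This proves (8) and $q>p_*$, and hence $\ell\le\lambda\le2\ell$. It also gives $x'<q$, so $(\log p)'=(x'-q)/s<0$ and $p<p_*$. Finally, $x'<1$ and $\omega(x)>\omega(\ell)$ imply
$$(\log q)'<\frac1{e^x-1}-\frac1{e^\ell-1}<\frac1x-\frac1\ell<\frac1{(2m-1)\ell},$$
whence $(\log\lambda)'>0$. ∎

We may thus use $\lambda\in(0,\infty)$ as the parameter, and define
$$\psi_m(\lambda)=\lambda(q^m-p^m)-mK.$$
By (7),
$$\frac{\mathrm d}{\mathrm d\lambda}\frac{\psi_m(\lambda)}\lambda=\frac{mK}{\lambda^2}.\tag{9}$$
Since $K\le\mathrm{kl}(q\|p)+\mathrm{kl}(p\|q)=(q-p)\ell$, the ratio $\psi_m(\lambda)/\lambda$ is bounded and tends to $0$ as $\lambda\to0$.

**Lemma 5.** *Let $\gamma=(\ell+4)/(\ell+8)$ and $\bar t=pe^{\gamma K/s}$. Then $\bar t^{\,2}\ge pp_*$ and $\bar t^{\,m}\ge e^{-0.67}$.*

*Proof.* Put $L_m=-m\log p$ and $M_m=m\log[1+A(1-q)/q]$. If $O$ is uniform on $[p/(1-p),q/(1-q)]$, then integration gives
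$$\mathbb E\log(1+1/O)=-\log p-K/s,\qquad\mathbb E(1/O)=A(1-q)/q.$$
By Jensen's inequality, $mK/s\ge L_m-M_m$. Next,
$$\frac q{A(1-q)}=\frac{\sinh(\ell/2)}{\ell/2}\cdot\frac{\sinh(x/2)}{\sinh(y/2)}$$
increases from $2m-1$, because $y$ and $x/y$ increase. Hence $M_m$ decreases in $\ell$, and $M_m\le-m\log p_*\le L_m$. As $\gamma\ge1/2$, the first claim follows.

For fixed $\ell$ and $A$, both of the functions
$$y\mapsto-\log\frac{e^{-y}-e^{-\ell}}{1-e^{-\ell}},\qquad y\mapsto\log\frac{e^\ell-A+(A-1)e^y}{e^\ell-e^y}$$
are convex and vanish at $0$. At $y=(\log A)/m$, they equal $L_m/m$ and $M_m/m$. Thus $L_m\le L_2$ and $M_m\le M_2$, so
$$-m\log\bar t\le\frac{4L_2+(\ell+4)M_2}{\ell+8}.\tag{10}$$
The following values are rounded up.

| $\ell$ | 0 | 0.9 | 1.4 | 1.8 | 2.2 | 2.7 | 3.3 | 4.2 | 5.7 |
|---|---|---|---|---|---|---|---|---|---|
| $L_2$ | 0.576 | 0.762 | 0.873 | 0.964 | 1.055 | 1.167 | 1.298 | 1.483 | 1.754 |
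| $M_2$ | 0.576 | 0.503 | 0.448 | 0.399 | 0.349 | 0.287 | 0.219 | 0.136 | 0.053 |

Between consecutive entries $\ell_-<\ell_+$, monotonicity bounds (10) by
$$\frac{4L_2(\ell_+)+(\ell_-+4)M_2(\ell_-)}{\ell_-+8},$$
which is below $0.67$ in all eight cases. For $\ell\ge5.7$, we have $M_2\le0.053$ and $L_2=\log A-2\log q\le\log\ell+0.004+M_2$. Then (10) is at most $0.06+4(\log\ell)/(\ell+8)\le0.06+4/7<0.67$. ∎

### 2.3 Two bounds for the projection of a kernel

We now bound one functional of the projection when the mean is at least $q^m$, and another when the mean is at most $p^m$. In this subsection, $\mathbb X$ is finite.

**Proposition 1.** *If $\theta(Q)\ge q^m$, then $\log\mathbb E_Q\exp(-\lambda[h_Q-\theta(Q)])\le K$.*

*Proof.* Write $\theta(Q)=t^m$ and $l=\lambda t^{m-1}$. We have $h_Q\ge0$, and Lemma 1 gives $\mathbb E_Qh_Q^2\le t^{2m-1}$. Under these constraints, Bennett's lemma says that $\mathbb E_Qe^{-\lambda h_Q}$ is largest when $h_Q\in\{0,t^{m-1}\}$ (Bennett, 1962; Hoeffding, 1963, Lemma 2). The quantity to be bounded is therefore at most
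$$G(t)=tl+\log(1-t+te^{-l}).$$
Here $G(q)=q\ell-x=K$, and
$$G'(t)=\frac{1-e^{-l}}{1-t+te^{-l}}\,\big[m(1-t)l-l\omega(l)\big].$$
The bracket is negative at $t=q$, by (8). It remains negative on $[q,1]$, where $(1-t)t^{m-1}$ decreases and $l\omega(l)=1-l/(e^l-1)$ increases. ∎

The second bound is harder. When the mean is below $1/2$, the product kernel no longer maximizes the variance, so Lemma 1 is not sharp for it. We tilt the distribution to a point where Lemma 1 is sharp, and show that a violation of the bound would survive the tilt.

**Proposition 2.** *If $\theta(P)\le p^m$ and $r=1+\lambda[h_P-\theta(P)]$, then $r>0$ and $\mathbb E_P[r\log r]\le K$.*

*Proof.* Write $\mathbb E=\mathbb E_P$. The case $\theta(P)=0$ is trivial, so let $\theta(P)=p^me^{-\rho}$, with $\rho\ge0$. Put
$$w=1+[h_P-\theta(P)]/p^m.$$
Then $w\ge0$, $\mathbb Ew=1$, and $r=1-s+sw>0$, by (7). Let $\Phi(w)=r\log r$, and note that $\mathbb E\Phi(w^\circ)=K$. Suppose, for a contradiction, that $\mathbb E\Phi(w)>K$.

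*Step 1: a family of tilts.* Let $\chi(z)=z^2e^z$ for $z\ge0$. For $\beta\in(0,2/3]$, put $\kappa=\beta s/(1-s)$, and define $f=f(w)\ge0$ by $\chi'(f)=\kappa w$. Set
$$\Psi(w)=\kappa wf-\chi(f)=\max_{z\ge0}\{\kappa wz-\chi(z)\}.$$
Then
$$\frac{\Psi''}{\Phi''}=\frac\kappa s\cdot\frac{rf'}s,\qquad\frac{rf'}s=\frac{\beta+\chi'(f)}{\chi''(f)}.\tag{11}$$
The last ratio is nondecreasing in $f$, since its derivative has the sign of
$$e^f(2f^2+4f+4)-\beta(f^2+6f+6)\ge0.$$
With $a=\mathbb E[wf]$, Lemma 2 gives
$$\kappa a-\mathbb E\chi(f)>p\Psi(1/p)\ge\kappa a-p\chi(a).$$
Define a distribution $R$ by $\mathrm dR/\mathrm dP=e^f/\mathbb Ee^f$, and let $t=pe^a/\mathbb Ee^f$. The last display becomes
$$\mathbb E_Rf^2<ta^2.\tag{12}$$

*Step 2: the choice of $\beta$.* First take $\beta=2/3$, so that the last ratio in (11) is $c(f)\ge c(0)=1/3$. This ratio is $\mathrm df/\mathrm d\log r$, and hence $z=f(1)\ge x/3\ge\ell/4$. Let
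$$J(w)=w(f-z)-e^{f-z}+1.$$
Since $\kappa=\chi'(z)$, we have
$$J'(w)=f-z+\frac{f^2+2f-z^2-2z}{f^2+4f+2}.$$
So $J(1)=J'(1)=0$, and $J''$ is $f'$ times the bracket in Lemma 3. That lemma gives $J''\ge\gamma s/r=\gamma\Phi''/s$. Using $\log u\le u-1$ and $\mathbb Ew=1$, we obtain
$$\log(t/p)\ge\mathbb EJ(w)\ge\gamma\,\mathbb E\Phi(w)/s>\gamma K/s.$$
That is, $t>\bar t$.

If $t\le p_*$, we keep $\beta=2/3$. Otherwise, we reduce $\beta$ until $t=p_*$, which is possible since $t\to p<p_*$ as $\beta\to0$. Put
$$\tau=t^m,\qquad\xi=\log(\theta_*/\tau),\qquad b=m(a-\mathbb Ef).$$
Jensen's inequality gives $b\ge m\log(t/p)$. By Lemma 5, in either case,
$$e^{-0.67}\le\tau\le\theta_*,\qquad0\le\xi\le0.17,\qquad b\ge\xi.\tag{13}$$

*Step 3: the kernel under $R$.* Let $S=\sum_{i=1}^mf(w(X_i))$, and let $\mu$ have density $h/\theta(P)$ with respect to $P^m$. Then $\mathbb E_\mu S=m\mathbb Ef+be^\rho$. By Jensen's inequality,
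$$\theta(R)=\frac{\theta(P)\,\mathbb E_\mu e^S}{(\mathbb Ee^f)^m}\ge\tau e^{-\rho+b(e^\rho-1)}\ge\tau e^{-\rho+b\rho}.\tag{14}$$
Exponential tilting raises means, so $\mathbb E_\mu[Se^S]/\mathbb E_\mu e^S\ge\mathbb E_\mu S$ and $\mathbb E_Rf\ge\mathbb Ef$. Therefore,
$$\begin{aligned}m\operatorname{Cov}_R(h_R,f)&=\theta(R)\left[\frac{\mathbb E_\mu[Se^S]}{\mathbb E_\mu e^S}-m\mathbb E_Rf\right]\\&\ge\theta(R)\left[be^\rho-m(\mathbb E_Rf-\mathbb Ef)\right]\ge m\theta(R)e^\rho(a-\mathbb E_Rf).\end{aligned}$$
By the Cauchy–Schwarz inequality and (12),
$$\mathbb E_Rf+\sqrt{(1/t-1)\operatorname{Var}_Rf}\le\sqrt{\mathbb E_Rf^2/t}<a.$$
Also, $\operatorname{Cov}_R(h_R,f)\le\varsigma(R)\sqrt{\operatorname{Var}_Rf}$. Combining these facts with Lemma 1, and writing $u=\theta(R)$, we get
$$V(u)\ge\varsigma(R)>ue^\rho\sqrt{1/t-1}=\frac{ue^\rho}\tau V(\tau).\tag{15}$$

*Step 4: the contradiction.* Since $V(u)/u$ decreases on $[1/2,1]$, (15) forces $u<\tau$. By (14), we have $\rho\ge\log(\tau/u)$ and $ue^\rho/\tau\ge e^{b\rho}$. Hence
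$$V(u)>(\tau/u)^\xi\,V(\tau).\tag{16}$$
We show that no $u<\tau$ satisfies (16). If $1-\tau\le u<\tau$, then $V(u)\le V(\tau)$. Since $V$ is largest at $1-\theta_*$, the case $u<1-\theta_*$ follows from the case $u=1-\theta_*$.

It remains to take $1-u=\tau e^\eta$, with $0\le\eta\le\xi$. By (4),
$$\log\frac{V(u)}{V(\tau)}\le2\xi\eta-\eta^2\le\xi\left(\eta+\frac\xi4\right).$$
On the other hand, $u(1-u)\le1/4$ and (13) give
$$\log(\tau/u)\ge\eta+2\log(2\tau)\ge\eta+0.046\ge\eta+\xi/4.$$
These two bounds contradict (16). ∎

### 2.4 A sharp Pinsker inequality for IID samples

We combine the two propositions through a variational form of Herbst's argument (cf. Boucheron et al., 2013).

**Theorem 1.** *For all distributions $P,Q$ and all $\lambda>0$,*
$$\lambda\,\mathrm{TV}(P^m,Q^m)\le m\,\mathrm{KL}(Q\|P)+\psi_m(\lambda),\tag{17}$$
*with equality for the Bernoulli pair (6). Consequently, $I_m(q^m-p^m)=K$, and (3) holds and is attained at every value of $\mathrm{TV}$ in $(0,1)$.*

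*Proof.* We may assume that $\mathrm{KL}(Q\|P)<\infty$. Conditioning $\mathrm dQ/\mathrm dP$ on finite partitions approximates it in $L^1(P)$ and does not increase the relative entropy. So we may take $\mathbb X$ to be finite. The likelihood ratio test is symmetric, and hence $\mathrm{TV}(P^m,Q^m)=\max_h[\theta(Q)-\theta(P)]$.

If (17) fails, then for some $\zeta>0$ the function
$$H(\lambda,P,Q,h)=\theta(Q)-\theta(P)-\frac{m\,\mathrm{KL}(Q\|P)+\psi_m(\lambda)}\lambda-\zeta\lambda$$
has a positive supremum. By the usual Pinsker inequality,
$$H\le\min\{\lambda/8,1\}-\psi_m(\lambda)/\lambda-\zeta\lambda.$$
This bound tends to $0$ as $\lambda\to0$, and to $-\infty$ as $\lambda\to\infty$. Since $H$ is upper semicontinuous, it has a maximizer, which we now fix.

Differentiating in $\lambda$ and using (9) gives
$$\mathrm{KL}(Q\|P)=K+\zeta\lambda^2/m>K.\tag{18}$$
Together with $H>0$, this implies $\theta(Q)-\theta(P)>q^m-p^m$. Thus $\theta(Q)\ge q^m$ or $\theta(P)\le p^m$.

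Discard the points at which $P$, and hence $Q$, vanishes. On the remaining points $Q$ is positive, because $t\log t$ has infinite slope at $0$. With $r=\mathrm dQ/\mathrm dP$, the Lagrange conditions in $Q$ and in $P$ are, respectively,
$$\log r=\mathrm{KL}(Q\|P)+\lambda[h_Q-\theta(Q)],\qquad r=1+\lambda[h_P-\theta(P)].$$
Since $\mathbb E_Q(1/r)=1$, we have
$$\mathrm{KL}(Q\|P)=\log\mathbb E_Qe^{-\lambda[h_Q-\theta(Q)]}=\mathbb E_P[r\log r].$$
One of Propositions 1 and 2 therefore gives $\mathrm{KL}(Q\|P)\le K$, contrary to (18). This proves (17).

For the pair (6), the product kernel gives $\theta(Q)-\theta(P)=q^m-p^m$, so equality holds. Finally, (17) shows that $\mathrm{TV}(P^m,Q^m)\ge q^m-p^m$ implies $\mathrm{KL}(Q\|P)\ge K$. This proves the remaining claims. ∎

## 3 Confidence intervals based on the optimal exponent

To pass from Theorem 1 to a tail bound, we use the fact that exchangeable variables become nearly IID once some of them have been revealed. This conditioning idea appears in Raghavendra and Tan (2012) and Berta et al. (2024). Throughout this section, $n>2m$ and $N=n/m-2$.

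**Theorem 2.** *For every $F$, every kernel $h$, and all $\epsilon,\lambda>0$,*
$$\Pr(U_n-\theta\ge\epsilon)\le(n/m)^{\lambda^2/4}\exp\big(-N[\lambda\epsilon-\psi_m(\lambda)]\big).\tag{19}$$
*In particular, if $\epsilon\in(0,1)$ and $\lambda$ is chosen in (6) so that $q^m-p^m=\epsilon$, then*
$$\Pr(U_n-\theta\ge\epsilon)\le(n/m)^{\lambda^2/4}e^{-(n-2m)I_m(\epsilon)},\tag{20}$$
*and (2) holds. The same statements are true of $\theta-U_n$.*

*Proof.* Assume that the event has probability $e^{-D}>0$, and condition on it. The sample is then exchangeable, with relative entropy $D$ from $F^n$.

Let $Q_k$ be the conditional law of $X_{k+1}$ given $X_1,\dots,X_k$, and let $a_k=\mathbb E\,\mathrm{KL}(Q_k\|F)$. The chain rule gives $\sum_{k=0}^{n-1}a_k=D$. Exchangeability and convexity show that $a_k$ is nondecreasing.

For $k\le n-m$, let $B_k$ be the conditional law of $(X_{k+1},\dots,X_{k+m})$ given $X_1,\dots,X_k$. All of its marginals are $Q_k$, so
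$$\mathbb E\,\mathrm{KL}(B_k\|Q_k^m)=\sum_{j=0}^{m-1}(a_{k+j}-a_k).$$
Moreover, $\mathbb E\int h\,\mathrm dB_k=\mathbb EU_n\ge\theta+\epsilon$. Put $t_k=1+k/m$. Pinsker's inequality gives
$$\lambda\,\mathrm{TV}(B_k,Q_k^m)\le t_k\mathrm{KL}(B_k\|Q_k^m)+\frac{\lambda^2}{8t_k}.$$
Adding (17) for the pair $F,Q_k$, and taking expectations, we obtain
$$\lambda\epsilon-\psi_m(\lambda)\le ma_k+t_k\sum_{j=0}^{m-1}(a_{k+j}-a_k)+\frac{\lambda^2}{8t_k}.\tag{21}$$

We sum (21) over $0\le k<T=\lceil(m+1)N/2\rceil$. Note that
$$T+m\le\frac{(m+1)n}{2m}\le\frac{3n}4.\tag{22}$$
Let $\bar a=a_{T+m-2}$ and $e_i=\bar a-a_i\in[0,\bar a]$, for $i\le T+m-2$. In $\sum_kt_k\sum_j(e_k-e_{k+j})$, the coefficient of $e_i$ is at most $(m-1)/2+(m-1-i)_+$ when $i<T$, and is nonpositive otherwise. Hence the first two terms on the right of (21) sum to at most
$$\frac{m+1}2\sum_{i<T}a_i+\frac{m-1}2(T+m)\bar a\le\frac{m+1}2D.$$
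Here we used (22) and $D\ge\sum_{i<T}a_i+(n-T-m+2)\bar a$. Also by (22),
$$\sum_{k<T}\frac1{t_k}\le m\log\frac{T+m-1/2}{m-1/2}\le m\log\frac nm.$$
Whenever $\lambda\epsilon\ge\psi_m(\lambda)$, it follows that
$$D\ge N[\lambda\epsilon-\psi_m(\lambda)]-\frac{\lambda^2}4\log\frac nm.$$
Otherwise (19) is trivial. This proves (19), and (20) follows from Theorem 1.

For the lower bound in (2), take $h=x_1\cdots x_m$ and Bernoulli$(p)$ data. If $\sum_iX_i\ge nq+m$, then $U_n\ge q^m=\theta+\epsilon$. By Cramér's theorem, this event has probability $e^{-nK+o(n)}$. Replacing $h$ by $1-h$ treats the other tail. ∎

Inverting (19) shows that, with probability at least $1-\delta$,
$$U_n-\theta\le\inf_{\lambda>0}\left\{\frac{\psi_m(\lambda)}\lambda+\frac{\lambda\log(n/m)}{4N}+\frac{\log(1/\delta)}{\lambda N}\right\}.\tag{23}$$
The following weaker bound has the same form as (1).

**Theorem 3.** *For every $m\ge2$, we have $C_m>2$ and*
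$$\Pr(U_n-\theta\ge\epsilon)\le\exp\left(-\frac{N\epsilon^2}{1/C_m+N^{-1}\log(n/m)}\right).\tag{24}$$
*Thus, with probability at least $1-\delta$,*
$$U_n-\theta\le\sqrt{\left(\frac1{C_m}+\frac{\log(n/m)}N\right)\frac1N\log\frac1\delta}.\tag{25}$$
*Both statements also hold for $\theta-U_n$. If $C>C_m$, then no bound of the form $\exp(-Cn\epsilon^2/m+o(n))$ holds for all $F$, $h$, and $\epsilon$.*

*Proof.* Since $mK\ge C_m(q^m-p^m)^2$, we have $\psi_m(\lambda)\le\lambda^2/(4C_m)$. Optimizing (19) over $\lambda$ gives (24), and hence (25). The last claim follows from the lower bound in (2).

By data processing and the strict form of Pinsker's inequality, $mK\ge\mathrm{kl}(q^m\|p^m)>2(q^m-p^m)^2$. The ratio $mK/(q^m-p^m)^2$ is continuous in $\ell$ and diverges as $\ell\to\infty$. As $\ell\to0$, it tends to
$$\frac1{2mp_*^{2m-1}(1-p_*)}=\left(1+\frac1{2m-1}\right)^{2m-1}>2.\tag{26}$$
Its infimum $C_m$ therefore exceeds 2. ∎

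## 4 Concluding remarks

**Remark 1.** By (6), $C_m$ is the minimum of an explicit function of one variable. Numerical minimization gives $C_2\approx2.229$ and $C_3\approx2.268$, with values near $2.321$ for large $m$. For $m=2$, (24) is tighter than (1) once $n/m\ge120$. Using $\delta/2$ for each tail in (23) or (25) gives two-sided CIs.

**Remark 2.** For fixed $\delta$ and large $n$, (23) behaves like the CI from (1), with 2 replaced by (26), which increases to $e$. This small-deviation constant equals $1/[2mV^2(\theta_*)]$. It can therefore be read off from the theorem of Lebedev (2026), and we do not claim it as new. The coin with bias $p_*$ also appears in the mean-variance bounds of Li and Prokhorov (2024). The constant (26) is not valid for all deviations, however, and identifying the full curve $I_m$ required Proposition 2.

**Remark 3.** Nguyen (2019, Prop. 4) applies (1) to an estimator of the kernel variance, whose own kernel has order $2m$ and range $[0,1/2]$. For large $n/m$, Theorem 3 replaces the constant 8 in that result by any number below $4C_{2m}$.

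**Remark 4.** Theorem 1 also applies to hypothesis testing. The two error probabilities of any test of $P$ against $Q$, based on $m$ IID observations, sum to at least $1-\sqrt{m\,\mathrm{KL}(Q\|P)/C_m}$. The usual two-point argument has 2 in place of $C_m$, and $C_m$ is best possible.

**Remark 5.** We have shown that the exponent in (20) is optimal, but we make no such claim for its polynomial factor. We do not know whether (1) holds with $C_m$ in place of 2 for every $n$. Nor have we determined the worst exponent when $\theta$ is prescribed as well as $\epsilon$.
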